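\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in,footskip=0.25in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the asymptotic expansion\\ for normalized shallow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

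\begin{abstract}
We study a neural network with one hidden layer of $N$ units, normalized by $N^{-\gamma}$ with $\gamma\in(1/2,1)$ and trained by stochastic gradient descent. Yu and Spiliopoulos found an asymptotic expansion of its output as $N\to\infty$. They established the limit and the first two corrections by successive weak convergence arguments, and derived the higher orders formally. We prove the whole expansion by one short induction, which needs no tightness, no identification of limit points and no division into ranges of $\gamma$. The remainder is bounded in every $L^p$, uniformly on bounded time intervals and uniformly in $\gamma$. The law of large numbers and both fluctuation theorems follow on multiplying by a power of $N$.
\end{abstract}

\section{Introduction}\label{S:Intro}

A trained neural network is a random function, because both its initial parameters and the order in which it sees the data are random. For wide networks this randomness can be described by limit theorems, whose form depends on how the output is normalized. The square root normalization leads to linear dynamics governed by the neural tangent kernel \cite{NTK,SS4}. The mean field normalization leads to a nonlinear evolution of the distribution of the parameters \cite{CB,MMN,SS1,SS2}.

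Yu and Spiliopoulos \cite{YS} described the normalizations in between by an asymptotic expansion. The contribution of the present paper is a short proof of that expansion. The proof also covers the orders that are treated formally in \cite{YS}, and it gives an error bound.

The model is
\begin{equation*}
g^N(x)=\frac{1}{N^{\gamma}}\sum_{i=1}^N C^i\sigma(W^ix),\qquad \gamma\in[1/2,1],
\end{equation*}
with $C^i\in\R$ and $W^i,x\in\R^d$, where $W^ix$ is the Euclidean inner product. At step $k$ a sample $(x_k,y_k)$ is drawn from a data set $(x^{(m)},y^{(m)})_{m=1}^M$, and stochastic gradient descent (SGD) for the quadratic loss performs the update
\begin{equation}\label{SGD}
\begin{aligned}
C^i_{k+1}&=C^i_k+\frac{\alpha^N}{N^\gamma}\big(y_k-g^N_k(x_k)\big)\sigma(W^i_kx_k),\\
W^i_{k+1}&=W^i_k+\frac{\alpha^N}{N^\gamma}\big(y_k-g^N_k(x_k)\big)C^i_k\sigma'(W^i_kx_k)x_k .
\end{aligned}
\end{equation}
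Here $\alpha^N=\alpha/N^{2(1-\gamma)}$ with $\alpha>0$ fixed, and $g^N_k$ is the network after $k$ steps. We identify $g^N_k$ with the column vector of its values at $x^{(1)},\dots,x^{(M)}$, and set
\[
\nu^N_k=\frac1N\sum_{i=1}^N\delta_{(C^i_k,W^i_k)},\qquad
\mu^N_t=\nu^N_{\floor{Nt}},\qquad h^N_t=g^N_{\floor{Nt}},\qquad \eps=N^{-(1-\gamma)} .
\]

The analysis in \cite{YS} treats five processes in turn: the pair $(\mu^N,h^N)$, and the first and second order fluctuations of each of its components. For each process it proves relative compactness in a Skorokhod space and identifies the limit points, with separate cases for the fluctuations according to the scaling exponents. This suggests two questions.
\begin{enumerate}
\item Can all orders and all values of $\gamma$ be handled by a single argument?
\item How large is the error when the expansion is truncated?
\end{enumerate}
We answer both by proving that, for every $n\ge0$,
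\begin{equation}\label{intro}
h^N_t=\sum_{j=0}^n\eps^jQ^j_t+e^{-tA}h^N_0+\CO\big(\eps^{n+1}+N^{-1/2}\big),
\end{equation}
where the $Q^j$ are the deterministic coefficients of \cite{YS} and $A$ is the limiting kernel matrix. The only weak limit then needed for the fluctuations is the classical central limit theorem for the initial output $h^N_0$.

The idea is as follows. The initial output has size $N^{1/2-\gamma}$, and the case distinctions in \cite{YS} come from locating this scale among the powers of $\eps$. However, $\eps h^N_0$ has size $N^{-1/2}$ for every $\gamma$, and every nonlinear term in the dynamics carries a factor of size $\eps$. So once the linear effect $e^{-tA}h^N_0$ is subtracted at finite $N$, the initial output disappears into an error of size $N^{-1/2}$. What remains is a pair of equations in which each substitution gains one power of $\eps$.

Several ingredients are taken from earlier work. The expansion and the recursion for its coefficients are due to \cite{YS}. Expansions of the same kind have since been obtained for deep networks \cite{YS2} and for actor-critic algorithms \cite{GSS}, but we know of no other proof of the theorems of \cite{YS}. The bound on the outer weights, and the splitting of an SGD step into drift, martingale and Taylor remainder, are as in \cite{SS1,YS}; we prove both below. The role of $1/\eps$ as an output scale that freezes the kernel is the lazy training mechanism of \cite{COB,MMM}. The closest method is the neural tangent hierarchy of Huang and Yau \cite{HY}. It approximates gradient flow in the square root normalization to any order by a truncated system of differential equations started from the random initial kernels. Our Lemma \ref{L:evolution}, applied repeatedly, is an SGD version of that hierarchy. Perturbative corrections to the kernel limit are also computed in \cite{DG,BP}. What we add is the reduction in Lemma \ref{L:system} and the induction that it permits.

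Section \ref{S:Main} states the results, and Section \ref{S:Compare} reads off the theorems of \cite{YS} from them. Section \ref{S:Discuss} discusses bias, variance and the positivity of $A$, and Section \ref{S:Concl} concludes. Appendix \ref{A:main} contains the complete proof of \eqref{intro}, and Appendix \ref{A:cons} proves its consequences.

\section{Assumptions, notation and main results}\label{S:Main}

The following hypotheses are in force throughout.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item $\sigma\in C^\infty_b(\R)$, that is, $\sigma$ and each of its derivatives are bounded.
\item $(x_k,y_k)=(x^{(m_k)},y^{(m_k)})$, where $m_0,m_1,\dots$ are i.i.d., uniform on $\{1,\dots,M\}$, and independent of the initial parameters.
\item The pairs $(C^i_0,W^i_0)$ are i.i.d.\ with law $\mu_0$. The variable $C^i_0$ is bounded, centered and independent of $W^i_0$.
\end{enumerate}
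\end{assumption}

This is the setting of \cite[Assumption 2.1]{YS}, without the moment conditions on $W^i_0$.

Write $\theta=(c,w)$, $\theta^i_k=(C^i_k,W^i_k)$ and $\ip{f,\mu}=\int f\,d\mu$. Let $\hat Y$ and $u(\theta)$ be the column vectors with entries $y^{(m)}$ and $u_m(\theta)=c\sigma(wx^{(m)})$. In terms of the residual $R_k=\hat Y-g^N_k$, with entries $R_k^m$, the algorithm \eqref{SGD} becomes
\begin{equation}\label{SGD2}
\theta^i_{k+1}=\theta^i_k+\frac{\alpha\eps}{N}R_k^{m_k}\,\nabla u_{m_k}(\theta^i_k),
\qquad g^N_k=\eps^{-1}\ip{u,\nu^N_k}.
\end{equation}
Since $\ip{u,\mu_0}=0$, the central limit theorem gives
\begin{equation}\label{gauss}
\CG^N:=N^{\gamma-1/2}h^N_0=\sqrt N\ip{u,\mu^N_0}\xrightarrow{d}\CG\sim N(0,\Sigma),
\qquad \Sigma=\ip{uu^\top,\mu_0}.
\end{equation}

A \emph{strip} is a set $I\times\R^d$ with $I$ a compact interval. Let $\CT^n$ consist of the functions $f\in C^n(\R^{1+d})$ whose derivatives of orders $0,\dots,n$ are bounded on every strip. This class contains $C^n_b(\R^{1+d})$ and the $u_m$. Define a row vector $Df$ and $M\times M$ matrices $B$ and $A$ by
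\begin{equation*}
(Df)_m=\frac{\alpha}{M}\nabla f\cdot\nabla u_m,\qquad
B_{mm'}=(Du_m)_{m'},\qquad A=\ip{B,\mu_0}.
\end{equation*}
If $f\in\CT^{n+1}$, the entries of $Df$ lie in $\CT^n$. The entries of $B$ lie in every $\CT^n$. The matrix $A$ is an average of Gram matrices, so it is symmetric and nonnegative definite, and $\|e^{-tA}\|\le1$ for $t\ge 0$.

The coefficients of the expansion are linear functionals $l^j_t$ on $\CT^j$, applied entrywise to vectors and matrices, and vectors $r^j_t\in\R^M$. Start from $l^0_t(f)=\ip{f,\mu_0}$ and $r^0_t=e^{-tA}\hat Y$, and for $j\ge1$ put
\begin{equation}\label{coef}
l^j_t(f)=\sum_{a+b=j-1}\int_0^t l^a_s(Df)\,r^b_s\,ds,\qquad
r^j_t=-\sum_{a=1}^{j}\int_0^te^{-(t-s)A}\,l^a_s(B)\,r^{j-a}_s\,ds .
\end{equation}
These formulas are explicit when read in the order $l^1,r^1,l^2,r^2,\dots$. They define deterministic continuous functions of $t$ that depend on neither $N$ nor $\gamma$. Set $Q^0_t=h_t=\hat Y-r^0_t$, and $Q^j_t=-r^j_t$ for $j\ge1$. Differentiating $r^j_t$ shows that, for all $j\ge0$,
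\begin{equation}\label{Qeq}
Q^j_t=\int_0^t\Big[l^j_s(B)(\hat Y-h_s)-\sum_{b=1}^{j}l^{j-b}_s(B)\,Q^b_s\Big]ds .
\end{equation}

Fix $T<\infty$. For a process $X^N$ and positive numbers $a_N$, we write
\[
X^N_t=\CO(a_N)\qquad\text{if}\qquad
\Big\|\sup_{t\le T}|X^N_t|\Big\|_{L^p}\le\kappa_p\,a_N\quad\text{for every }p\in[2,\infty),
\]
and likewise for random variables. Constants denoted by $\kappa$ or $\kappa_p$ are deterministic. They may depend on $T$, $\alpha$, $\sigma$, $\mu_0$, the data, the test function and the order of the expansion, but never on $N$ or $\gamma$.

\begin{theorem}\label{T:main}
Let $\gamma\in[1/2,1]$. For every $n\ge0$ and every $f\in\CT^{n+1}$,
\begin{align}
\ip{f,\mu^N_t}&=\sum_{j=0}^n\eps^j\,l^j_t(f)+\CO\big(\eps^{n+1}+N^{-1/2}\big),\label{exp-mu}\\
h^N_t&=\sum_{j=0}^n\eps^jQ^j_t+e^{-tA}h^N_0+\CO\big(\eps^{n+1}+N^{-1/2}\big).\label{exp-h}
\end{align}
\end{theorem}

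Rescaling these estimates gives limit theorems of every order. As usual, $D_E([0,T])$ is the Skorokhod space of $E$-valued paths, and the set $\mathcal M(\R^{1+d})$ of probability measures carries the weak topology.

\begin{corollary}\label{C:limits}
Fix $\gamma\in(1/2,1)$, $n\ge1$ and $\beta\le n(1-\gamma)$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] $(\mu^N,h^N)\to(\mu_0,h)$ in probability in $D_E([0,T])$, where $E=\mathcal M(\R^{1+d})\times\R^M$.
\item[(ii)] If $\beta<1/2$ and $f\in\CT^{n+1}$, then, uniformly on $[0,T]$ in probability,
\[
N^\beta\Big(\ip{f,\mu^N_t}-\sum_{j<n}\eps^jl^j_t(f)\Big)\to\one_{\{\beta=n(1-\gamma)\}}\,l^n_t(f).
\]
\item[(iii)] If $\beta\le\gamma-1/2$, then, in distribution in $D_{\R^M}([0,T])$,
\[
N^\beta\Big(h^N_t-\sum_{j<n}\eps^jQ^j_t\Big)\to
Z_t:=\one_{\{\beta=n(1-\gamma)\}}\,Q^n_t+\one_{\{\beta=\gamma-1/2\}}\,e^{-tA}\CG .
\]
\end{enumerate}
\end{corollary}

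The last result concerns the coefficients at large times.

\begin{theorem}\label{T:decay}
Suppose that the smallest eigenvalue $\lambda_0$ of $A$ is positive. For every $j\ge0$ and $f\in\CT^j$ there is a constant $\kappa$ such that
\[
|l^j_t(f)|\le\kappa,\qquad |r^j_t|\le\kappa(1+t)^je^{-\lambda_0t}\qquad\text{for all }t\ge0 .
\]
In particular $h_t\to\hat Y$, and the limit in Corollary \ref{C:limits}(iii) satisfies $|Z_t|\le\big(\kappa(1+t)^n+|\CG|\big)e^{-\lambda_0t}$.
\end{theorem}

\section{Comparisons to the known results}\label{S:Compare}

\subsection{The case $\gamma\in(1/2,1)$}

In the notation of \cite{YS}, $(Df)_m=\frac\alpha M C^f_{x^{(m)}}$ and $B_{mm'}=\frac\alpha M B_{x^{(m)},x^{(m')}}$. Our matrix products are therefore the integrals $\alpha\int\cdots\,\pi(dx',dy)$ of that paper, where $\pi$ is the uniform law on the data.\footnote{We include the weight $1/M$ of $\pi$ in the matrix $A$. It is not displayed in the definition of $A$ in \cite{YS}, but it is needed for $e^{-tA}$ to solve the evolution equations there.} The first formula of \eqref{coef} and formula \eqref{Qeq} are its recursions for $l^j$ and $Q^j$. By \eqref{Qeq}, the limit $Z$ is the solution of
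\begin{equation}\label{Zeq}
Z_t=\one_{\{\beta=\gamma-1/2\}}\CG-\int_0^tAZ_s\,ds
+\one_{\{\beta=n(1-\gamma)\}}\int_0^t\Big[l^n_s(B)(\hat Y-h_s)-\sum_{b=1}^{n-1}l^{n-b}_s(B)Q^b_s\Big]ds .
\end{equation}
The statements of \cite{YS} are obtained as follows.
\begin{itemize}
\item Its law of large numbers, Theorem 2.1, is Corollary \ref{C:limits}(i).
\item Its Proposition 2.2 (for $f\in C^2_b$) and Theorem 2.3 (for $K^N=N^\varphi(h^N-h)$) are parts (ii) and (iii) with $n=1$ and $\beta=\varphi$. Here $\varphi\le1-\gamma<1/2$.
\item Its Proposition 2.5 (for $f\in C^3_b$) and Theorem 2.6 (for $\Psi^N=N^\zeta(h^N-h-\eps Q^1)$) are parts (ii) and (iii) with $n=2$ and $\beta=\zeta$. Here $\gamma>3/4$, so $\zeta\le2-2\gamma<1/2$. In both fluctuation theorems, Case 1 is \eqref{Zeq} without the last integral and Case 2 is \eqref{Zeq} with it.
\item Its Theorems 2.4 and 2.7, on long time behavior for positive definite $A$, are the orders one and two of our Theorem \ref{T:decay}.
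\item Its formal expansion of the output for $\gamma\in\big(\frac{2\nu-1}{2\nu},\frac{2\nu+1}{2\nu+2}\big]$ is part (iii) with $n=\nu$ and $\beta=\gamma-1/2$. On this interval $\gamma-1/2\le\nu(1-\gamma)$, with equality exactly at the right endpoint. Its formal expansion of the empirical measure is \eqref{exp-mu} with $n=\nu-1$.
\end{itemize}

\subsection{The cases $\gamma=1/2$ and $\gamma=1$}

For $\gamma=1/2$, the estimate \eqref{exp-h} with $n=0$ reads $h^N_t=h_t+e^{-tA}\CG^N+\CO(N^{-1/2})$. This gives the random limit found in \cite{SS4}. For $\gamma=1$ we have $\eps=1$ and the remainder is not small, so the mean field theorems of \cite{SS1,SS2} do not follow.

\section{Further discussion of the theoretical results}\label{S:Discuss}

\paragraph{Bias and variance.}
Convergence in distribution does not control moments, but Theorem \ref{T:main} does. Let $\gamma\in(1/2,1)$ and choose $n$ with $(n+1)(1-\gamma)\ge1/2$, so that the remainder in \eqref{exp-h} is $\CO(N^{-1/2})$. The vector $\CG^N$ has mean zero and covariance $\Sigma$. Hence, uniformly in $t\le T$,
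\[
\E h^N_t=\sum_{j=0}^nN^{-j(1-\gamma)}Q^j_t+\CO(N^{-1/2}),\qquad
\Cov(h^N_t)=N^{1-2\gamma}e^{-tA}\Sigma e^{-tA}+\CO(N^{-\gamma}).
\]
The terms interpreted as bias and variance in \cite{YS} thus describe the actual mean and covariance of the output.

\paragraph{Positivity of $A$.}
Only Theorem \ref{T:decay} uses that $A$ is positive definite. In \cite{YS} this property is quoted from \cite{NTK,SS4}, for non-polynomial $\sigma$ and inputs in distinct directions. Some condition on $\mu_0$ is also needed, since $A$ has rank at most one when $\mu_0=\delta_0$.

It is enough that $W^i_0$ have full support, that $\sigma$ not be a polynomial, and that the inputs be nonzero and pairwise non-parallel. This follows from a classical argument for ridge functions (see \cite{DS}). If $v^\top Av=0$, then $\sum_mv_m\nabla u_m=0$ almost everywhere for $\mu_0$, and the $c$-component gives $\sum_mv_m\sigma(wx^{(m)})=0$ for all $w$. Fix $m$. For each $m'\ne m$, differentiate once in a direction orthogonal to $x^{(m')}$ but not to $x^{(m)}$. This leaves $v_m\sigma^{(M-1)}(wx^{(m)})=0$ for all $w$, so $v_m=0$.

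\section{Conclusions}\label{S:Concl}

For $\gamma<1$ and up to an error of order $N^{-1/2}$, the output of the network is a deterministic polynomial in $N^{-(1-\gamma)}$ plus the initial output transported by the kernel dynamics. The thresholds $\gamma=3/4,5/6,7/8,\dots$ are the values at which the transported term has the same scale as one of the monomials. They play no part in the proof.

\appendix

\section{Proof of Theorem \ref{T:main}: Expansion of the Measure and the Output}\label{A:main}

By the Cauchy--Schwarz inequality, $\CO(a_N)\,\CO(b_N)=\CO(a_Nb_N)$. If $X_t=\CO(a_N)$, then $\int_0^tX_s\,ds$ and $\int_0^te^{-(t-s)A}X_s\,ds$ are also $\CO(a_N)$. We use these rules freely, together with $N^{-1/2}\le\eps\le1$.

We need one fact from probability, the Burkholder--Doob inequality \cite[Theorems 2.2 and 2.10]{HH}. For real martingale differences $\eta_1,\dots,\eta_q$ and $p\ge2$,
\begin{equation}\label{BD}
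\Big\|\max_{k\le q}|\eta_1+\dots+\eta_k|\Big\|_{L^p}
\le\kappa_p\Big\|\sum_{k\le q}\eta_k^2\Big\|_{L^{p/2}}^{1/2}
\le\kappa_p\sqrt q\,\max_{k\le q}\|\eta_k\|_{L^p}.
\end{equation}
Applied to the i.i.d.\ initial parameters, it gives $\ip{f,\mu^N_0}=\ip{f,\mu_0}+\CO(N^{-1/2})$ for $f\in\CT^0$. Taking $f=u_m$, we obtain
\begin{equation}\label{init}
\eps h^N_0=\CO(N^{-1/2}),\qquad\text{and hence}\qquad h^N_0=\CO(1),\quad R_0=\CO(1).
\end{equation}

\subsection{A Priori Bounds}

\begin{lemma}\label{L:bounds}
There is a deterministic strip $S$, independent of $N$ and $\gamma$, such that almost surely, for all $i\le N$ and $k\le NT$,
\[
\theta^i_k\in S,\qquad |R_k|\le\kappa|R_0|,\qquad |\theta^i_{k+1}-\theta^i_k|\le\frac{\kappa\eps}{N}|R_0| .
\]
\end{lemma}

\begin{proof}
Let $c_k=1+\max_i|C^i_k|$. Since $\sigma$ is bounded, $\eps|R_k|\le|\hat Y|+|\langle u,\nu^N_k\rangle|\le\kappa c_k$. The $c$-component of \eqref{SGD2} then gives $c_{k+1}\le(1+\kappa/N)c_k$, so $c_k\le e^{\kappa T}c_0$. As $c_0$ is bounded by a constant, this provides $S$.

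The gradients $\nabla u_m$ are bounded on the convex set $S$. So \eqref{SGD2} gives $|\theta^i_{k+1}-\theta^i_k|\le\kappa\eps|R_k|/N$ and, for $k+1\le NT$,
\[
|R_{k+1}-R_k|=\eps^{-1}\big|\ip{u,\nu^N_{k+1}-\nu^N_k}\big|\le\frac\kappa N|R_k| .
\]
Thus $|R_k|\le e^{\kappa T}|R_0|$, and the last claim follows as well.
\end{proof}

Put $\Delta_t=\ip{B,\mu^N_t}-A$. By the lemma and \eqref{init}, $\max_{i\le N,\,k\le NT}|\theta^i_k-\theta^i_0|=\CO(\eps)$. Functions in $\CT^1$ are Lipschitz on $S$, so
\begin{equation}\label{zero}
h^N_t=\CO(1),\qquad \ip{f,\mu^N_t}=\ip{f,\mu_0}+\CO(\eps)\ \text{ for }f\in\CT^1,\qquad \Delta_t=\CO(\eps).
\end{equation}

\subsection{Evolution Equations at Finite Width}

\begin{lemma}\label{L:evolution}
For $f\in\CT^2$,
\[
\eps^{-1}\ip{f,\mu^N_t-\mu^N_0}=\int_0^t\ip{Df,\mu^N_s}(\hat Y-h^N_s)\,ds+\CO(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
For $k+1\le NT$, Taylor's formula on $S$, together with \eqref{SGD2} and Lemma \ref{L:bounds}, gives
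\[
\eps^{-1}\ip{f,\nu^N_{k+1}-\nu^N_k}=\frac{\xi_k}N+e_k,\qquad
\xi_k=\alpha R_k^{m_k}\ip{\nabla f\cdot\nabla u_{m_k},\nu^N_k},
\]
with $|\xi_k|\le\kappa|R_0|$ and $|e_k|\le\kappa|R_0|^2/N^2$. Let $\CF_k$ be generated by the initial parameters and $m_0,\dots,m_{k-1}$. Averaging over $m_k$ gives $\bar\xi_k:=\E[\xi_k\mid\CF_k]=\ip{Df,\nu^N_k}R_k$.

Now sum over $k<\floor{Nt}$. The terms $e_k$ contribute $\CO(1/N)$. The martingale differences $(\xi_k-\bar\xi_k)/N$ contribute $\CO(N^{-1/2})$, by \eqref{BD}. The terms $\bar\xi_k/N$ add up to the stated integral taken over $[0,\floor{Nt}/N]$, and the rest of that integral is $\CO(1/N)$.
\end{proof}

We next remove the initial output. Define the corrected residual
\[
\rho_t=\hat Y-h^N_t+e^{-tA}h^N_0,
\]
which is $\CO(1)$ by \eqref{zero}.

\begin{lemma}\label{L:system}
For $f\in\CT^2$,
\begin{align}
\ip{f,\mu^N_t}&=\ip{f,\mu_0}+\eps\int_0^t\ip{Df,\mu^N_s}\rho_s\,ds+\CO(N^{-1/2}),\label{sys1}\\
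\rho_t&=e^{-tA}\hat Y-\int_0^te^{-(t-s)A}\Delta_s\rho_s\,ds+\CO(N^{-1/2}).\label{sys2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{init}, wherever $\hat Y-h^N_s$ is multiplied by a factor $\CO(\eps)$, it can be replaced by $\rho_s$ at a cost of $\CO(N^{-1/2})$. Multiplying Lemma \ref{L:evolution} by $\eps$ and using $\ip{f,\mu^N_0}=\ip{f,\mu_0}+\CO(N^{-1/2})$ therefore gives \eqref{sys1}.

Next apply Lemma \ref{L:evolution} to $f=u_1,\dots,u_M$. Since $\Delta_s=\CO(\eps)$, the same replacement gives
\[
h^N_t=h^N_0+\int_0^t\big[A(\hat Y-h^N_s)+\Delta_s\rho_s\big]ds+\CO(N^{-1/2}).
\]
Subtracting this from the identity $\hat Y+e^{-tA}h^N_0=\hat Y+h^N_0-\int_0^tAe^{-sA}h^N_0\,ds$ yields
\[
\rho_t=\hat Y-\int_0^t(A+\Delta_s)\rho_s\,ds+V_t,\qquad V_t=\CO(N^{-1/2}).
\]
Variation of constants for the absolutely continuous function $\rho-V$ gives
\[
\rho_t-V_t=e^{-tA}\hat Y-\int_0^te^{-(t-s)A}\big(\Delta_s\rho_s+AV_s\big)ds,
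\]
which proves \eqref{sys2}.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

Let $\delta_n=\eps^{n+1}+N^{-1/2}$, and note that $\eps\delta_{n-1}\le\delta_n$. By the definitions of $\rho$ and $Q^j$, the theorem states that
\begin{equation}\label{claim}
\ip{f,\mu^N_t}=\sum_{j=0}^n\eps^jl^j_t(f)+\CO(\delta_n)\quad\text{for all }f\in\CT^{n+1},
\qquad \rho_t=\sum_{j=0}^n\eps^jr^j_t+\CO(\delta_n).
\end{equation}
We use induction on $n$. For $n=0$, the first estimate is contained in \eqref{zero}. The second follows from \eqref{sys2}, because $\Delta_s\rho_s=\CO(\eps)$.

Let $n\ge1$, assume \eqref{claim} at order $n-1$, and take $f\in\CT^{n+1}$. The entries of $Df$ lie in $\CT^n$, and all coefficients are bounded on $[0,T]$. Multiplying the two expansions of order $n-1$ therefore gives
\[
\ip{Df,\mu^N_s}\rho_s=\sum_{a+b\le n-1}\eps^{a+b}\,l^a_s(Df)\,r^b_s+\CO(\delta_{n-1}).
\]
Insert this in \eqref{sys1}. By the definition \eqref{coef} of $l^j$, the result is the first estimate at order $n$.

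Applied to the entries of $B$, that estimate says $\Delta_s=\sum_{a=1}^n\eps^al^a_s(B)+\CO(\delta_n)$. This sum is $\CO(\eps)$, so multiplying by the expansion of $\rho$ of order $n-1$ gives
\[
\Delta_s\rho_s=\sum_{a\ge1,\ a+b\le n}\eps^{a+b}\,l^a_s(B)\,r^b_s+\CO(\delta_n+\eps\delta_{n-1}).
\]
Insert this in \eqref{sys2}. By the definition \eqref{coef} of $r^j$, the result is the second estimate at order $n$. \qed

\begin{remark}
It is noted in \cite[Remark 2.1]{YS} that the data may be drawn from any compactly supported law $\pi$. The proof above allows this, with two changes. First, index vectors by $z=(x,y)\in\operatorname{supp}\pi$, read $\frac1M\sum_m$ as $\int\pi(dz)$, and take the constants in $\CO(\cdot)$ uniform in $z$ and over test functions with given derivative bounds. Then $A$ and $e^{-tA}-I$ are integral operators with kernels bounded uniformly in $t\le T$, and they preserve $\CO(\cdot)$ by Minkowski's inequality.

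Second, run the recursion for $R_k$ in Lemma \ref{L:bounds} in $L^p$. With $z_k=(x_k,y_k)$ it reads $|R_{k+1}(z)-R_k(z)|\le\kappa|R_k(z_k)|/N$, and independence gives $\|R_k(z_k)\|_{L^p}\le\sup_z\|R_k(z)\|_{L^p}$. So the variables $R_k(z_k)$, $k\le NT$, are bounded in every $L^p$. They take the place of $|R_0|$ in the bounds on the increments, on $\xi_k$ and on $e_k$.
\end{remark}

\section{Limit Theorems and Long Time Behavior}\label{A:cons}

\subsection{Proof of Corollary \ref{C:limits}}

Recall that the uniform distance between paths dominates the Skorokhod distance.

(i) By \eqref{exp-h} with $n=0$ and \eqref{init}, $h^N_t-h_t=\CO(\eps+N^{1/2-\gamma})$. The bounded Lipschitz distance $d_{BL}$ metrizes weak convergence, and $d_{BL}(\mu^N_0,\mu_0)\to0$ in probability by the law of large numbers for empirical measures \cite[Theorems 11.3.3 and 11.4.1]{Dudley}. Finally,
\[
\sup_{t\le T}d_{BL}(\mu^N_t,\mu^N_0)\le\max_{i\le N,\,k\le NT}|\theta^i_k-\theta^i_0|=\CO(\eps).
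\]

(ii) By \eqref{exp-mu}, the rescaled process equals $N^{\beta-n(1-\gamma)}l^n_t(f)+\CO(\eps+N^{\beta-1/2})$.

(iii) By \eqref{exp-h} and $N^{\beta-1/2}\le\eps$, the rescaled process equals
\[
N^{\beta-n(1-\gamma)}Q^n_t+N^{\beta-(\gamma-1/2)}e^{-tA}\CG^N+\CO(\eps).
\]
The two powers of $N$ converge to the stated indicators. The map $v\mapsto(e^{-tA}v)_{t\le T}$ is continuous from $\R^M$ to $C([0,T];\R^M)$, so \eqref{gauss} and Slutsky's lemma finish the proof. \qed

\subsection{Proof of Theorem \ref{T:decay}}

We have $\|e^{-tA}\|=e^{-\lambda_0t}$, so the claim holds for $j=0$. Suppose it holds for all indices below $j$. In the formula \eqref{coef} for $l^j_t(f)$, each $l^a_s(Df)$ is bounded and each $r^b_s$ is integrable on $[0,\infty)$. Hence $l^j_t(f)$ is bounded for every $f\in\CT^j$, and so is $l^j_t(B)$. The formula for $r^j_t$ then gives
\[
|r^j_t|\le\kappa\int_0^te^{-\lambda_0(t-s)}(1+s)^{j-1}e^{-\lambda_0s}\,ds\le\kappa(1+t)^je^{-\lambda_0t}.
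\]
The statements about $h$ and $Z$ follow from $h=\hat Y-r^0$ and $Q^n=-r^n$. \qed

\end{document}
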